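# A Predictive Accuracy Bound on the Value of Personalization in Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalization models are often validated by the area under the ROC curve (AUC), but they are deployed to earn revenue. We show that in the logit model of Chen et al. (2021), the AUC caps the revenue gain, whatever the number of products, the range of prices, and the distribution of features. Suppose that under each fixed offer, features predict purchases with AUC at most $A$. A seller who customizes assortments with full knowledge of every customer's utilities then earns at most $1+\frac{1}{2(1-A)}$ times the revenue of one common assortment. This constant is sharp for every $A$. For feature-based joint pricing and assortment, the largest possible relative gain is $\frac{2A-1}{2(1-A)}$, up to a factor that is at most $5/4$ and tends to one at both ends of the AUC scale. For pricing a single product, the sharp revenue ratio is $1+\ln\frac{1}{2(1-A)}$. No such cap exists when features interact with price or the assortment has a capacity limit.

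**Keywords:** assortment optimization • personalization • price discrimination • AUC • prophet inequalities

## 1. Introduction

A firm considering personalization usually learns how well its data predict behavior long before it learns what those predictions are worth. Predictive accuracy can be measured on stored transactions. Revenue from a new policy is harder to measure, so accuracy often stands in for it.

The work of Chen et al. (2021) contains both quantities. Their theory concerns the revenue of pricing and assortment decisions under a logit model with customer features. Their evidence from airline data is an AUC of about 0.78. We ask what connects the two. How much can personalization earn in a market whose purchases are predictable with a given AUC?

There is reason to expect no useful answer. AUC depends only on how buyers rank against nonbuyers. It ignores the amount paid and the product chosen. Moreover, a seller with thousands of products can exploit a different weak signal for each one, and these gains might accumulate without limit.

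In the logit model, they do not. We bound the value of personalization by a function of the AUC alone, with exact constants for a clairvoyant assortment seller and for customized pricing. For the joint problem, we determine the largest relative gain to within a factor of $5/4$. The main step is to bound the revenue of a common offer from below by points on the ROC curves of more exclusive offers. Averaging over the common offer's purchase rate turns these points into areas.

## 2. Literature Review

Our closest predecessor is Gallego and Berbeglia (2021a). They introduce a clairvoyant firm, which sells each customer the most expensive product that the customer would accept. They show that it earns at most twice the optimal revenue under a single multinomial logit model, in analogy with the prophet inequality (Samuel-Cahn 1984). For general random utility models, the ratio can grow linearly with the number of products. Our Theorem 1 extends the factor of two to every mixture of logit models and gives the exact constant at each level of predictability. Splitting the clairvoyant's revenue into a threshold and an excess is taken from this literature.

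Other bounds for heterogeneous markets grow with the size of the instance. El Housni and Topaloglu (2023) show that the value of customized assortments can be of the order of the number of customer types. Rusmevichientong et al. (2014), Aouad et al. (2018), and Berbeglia and Joret (2020) give guarantees for revenue-ordered assortments in terms of quantities such as the number of products and the logarithm of the price range. Our extremal instances use the geometric price scales familiar from these papers.

In pricing, Malueg and Snyder (2006) and Gallego and Berbeglia (2021b) bound the value of discrimination using the number of segments and the spread of prices, respectively. Bergemann et al. (2022) obtain a factor of two under concavity and common support. Elmachtoub et al. (2021) give tight bounds from summary statistics of the valuation distribution. We follow their approach of seeking tight bounds from a few statistics, but ours measures the informativeness of the features. Feldman et al. (2022) show in a field experiment that a more accurate predictor need not earn more. We know of no earlier bound on the value of personalized pricing or assortment in terms of AUC.

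Section 3 sets up the model, and Section 4 gives the bounds. Section 5 evaluates them, and Section 6 lists open questions. Proofs of the lemmas and of Proposition 1 are in the appendix.

## 3. A Logit Model and Its Predictive Accuracy

There are $J$ products, and product $j$ has a finite set of positive candidate prices. A *menu* $m=(S,\boldsymbol p)$ consists of any subset $S$ of products and a price for each. A customer with features $z$ buys $j\in S$ with probability

$$
\mathbb P_z(j;m)=\frac{v_j(z)e^{\beta_j(p_j)}}{1+O_m(z)},\qquad O_m(z)=\sum_{l\in S}v_l(z)e^{\beta_l(p_l)}. \tag{1}
$$

The measurable functions $v_j>0$ and the price effects $\beta_j$ are arbitrary. Taking $v_j(z)=e^{\langle\gamma_j,z\rangle}$ and linear $\beta_j$ gives the main model of Chen et al. (2021). Their price indicators and generalized additive utilities are also covered. The essential restriction is that features do not interact with price.

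The features $Z$ have an arbitrary distribution, and a prime denotes an independent copy. We write $q_m=O_m/(1+O_m)$ for the purchase probability, $W_m=1-q_m$ for its complement, and $\pi_m=\mathbb E q_m(Z)$ for the purchase rate. We usually omit the argument $Z$.

### 3.1. Revenue Benchmarks

Let $f_z(m)=\sum_{j\in S}p_j\mathbb P_z(j;m)$. The optimal revenues without and with personalization are

$$
\mathcal R_{\rm one}=\max_m\mathbb E f_Z(m),\qquad \mathcal R_{\rm pers}=\mathbb E\max_m f_Z(m).
$$

When each product has one fixed price, $\mathcal R_{\rm clair}$ denotes the expected revenue of the clairvoyant firm. This firm observes both $Z$ and the Gumbel utility shocks underlying (1). Its revenue therefore bounds what any assortment policy could earn with any additional data.

### 3.2. The AUC of a Menu

Fix a nonempty menu and independently draw one buyer and one nonbuyer. The AUC $A_m$ is the probability that the buyer has the larger score $q_m$, with ties counted as one half. Thus

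$$
(2A_m-1)\pi_m(1-\pi_m)=\mathbb E\big[q_mW_m'\operatorname{sgn}(q_m-q_m')\big].
$$

Symmetrizing gives a form of the familiar relation between AUC and the Gini index (Hand and Till 2001):

$$
\delta_m:=\mathbb E(q_m-q_m')_+=(2A_m-1)\pi_m(1-\pi_m). \tag{2}
$$

By the Neyman–Pearson lemma, the ROC curve of $q_m$ is

$$
\mathrm{ROC}_m(\alpha)=\max\big\{\mathbb E[\psi q_m]/\pi_m:\ 0\le\psi\le1,\ \mathbb E[\psi W_m]=\alpha(1-\pi_m)\big\},
$$

where $\psi$ ranges over functions of $Z$. This curve is concave, starts at zero, and has area $A_m$. No other score based on $Z$ has a larger AUC.

### 3.3. Efficient Menus

We use the standard one-parameter description of optimal logit decisions (Talluri and van Ryzin 2004, Gallego and Wang 2014). For $t\ge0$, the *efficient menu* $m(t)$ contains each product that has a candidate price above $t$. It charges the largest maximizer of $(p-t)e^{\beta_j(p)}$. This menu does not depend on $z$, and with fixed prices it is the revenue-ordered assortment $\{j:p_j>t\}$.

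We abbreviate the subscript $m(t)$ to $t$. For large $t$, the menu is empty and $O_t=\pi_t=\delta_t=0$. The menu $m(t)$ attains

$$
H_t(z):=\max_m\sum_{j\in S}(p_j-t)v_j(z)e^{\beta_j(p_j)}.
$$

This function is convex in $t$ and has subgradient $-O_t(z)$. Hence $O_t(z)$ is nonincreasing and $H_t=\int_t^\infty O_x\,dx$. It follows that

$$
f_z(m(t))=W_t(tO_t+H_t)=W_t\int_0^\infty O_{x\vee t}\,dx. \tag{3}
$$

Any menu satisfies $f_z(m)\le W_m(tO_m+H_t)$ for every $t\ge 0$. Choosing $t=\inf\{x\ge0:O_x(z)\le O_m(z)\}$ gives

$$
f_z(m)\le\int_0^\infty\min\{b,(1-b)O_x(z)\}\,dx,\qquad b=q_m(z). \tag{4}
$$

Finally, let $M=\max_t\mathbb E f_Z(m(t))$, so that $M\le\mathcal R_{\rm one}$.

## 4. Theory

Our bounds use one assumption beyond the model.

**Assumption 1.** *There is an $A\in[1/2,1)$ such that $A_m\le A$ for every feasible nonempty menu. We write $G=2A-1$.*

The upper bounds in Theorems 1 and 2 need the assumption only for efficient menus. With fixed prices, this is a condition on at most $J$ numbers. Our lower-bound instances satisfy it for all menus.

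A high AUC does not guarantee any gain. For example, take one product for which $pe^{\beta(p)}$ has a unique maximizer. Let $v(Z)=\tau$ with probability $y$ and $v(Z)=\tau^2$ otherwise. As $\tau\to0$, every AUC tends to $1-y/2$, yet the same price becomes optimal for all customers. The question is therefore how large the gain can be.

### 4.1. Clairvoyant Revenue Bound

**Theorem 1** (Sharp Prophet Inequality). *With fixed prices, under Assumption 1,*

$$
\mathcal R_{\rm clair}\le\Big(1+\frac{1}{2(1-A)}\Big)M.
$$

*For every $A$, the constant is best possible, even if $M$ is replaced by $\mathcal R_{\rm one}$.*

Provided that (1) holds for the features already in hand, their AUC thus limits the value of all features that might be collected later.

To prove the theorem, define for each nonempty efficient menu $m(x)$

$$
g_x(u)=\begin{cases}u,&0\le u\le\pi_x,\\[3pt]
\pi_x\Big[1-\mathrm{ROC}_x\Big(\dfrac{u-\pi_x}{1-\pi_x}\Big)\Big],&\pi_x\le u\le1.\end{cases}
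$$

Set $g_x=0$ when $m(x)$ is empty. Substituting $\phi=1-\psi$ in the definition of the ROC curve shows that

$$
g_x(u)=\min\{\mathbb E[\phi q_x]:0\le\phi\le1,\ \mathbb E[\phi W_x]=1-u\}\qquad(u\ge\pi_x). \tag{5}
$$

With fixed prices, this has a direct meaning. Adding cheap products to $m(x)$ raises the purchase rate to $u$ and diverts some expensive sales. The diversion is worst when the cheap products attract the likeliest buyers of the expensive ones. The ROC curve measures that worst case, and $g_x(u)$ is the volume of expensive sales that must survive.

**Lemma 1** (ROC Inequality). *For every $u\in[0,1]$,*

$$
\int_M^\infty g_x(u)\,dx\le M(1-u).
$$

The next lemma supplies the lower bounds for this subsection and the next.

**Lemma 2** (Extremal Markets). *For every $A\in[1/2,1)$, there is a sequence of fixed-price instances with linear utilities that satisfy Assumption 1 and for which*

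$$
\mathcal R_{\rm one}\to1,\qquad \liminf\mathcal R_{\rm pers}\ge\frac1{1-G},\qquad \mathcal R_{\rm clair}\to1+\frac1{1-G}.
$$

**Proof of Theorem 1.** By the definition of $g_x$ and (2),

$$
2\int_0^1g_x(u)\,du=\pi_x^2+2\pi_x(1-\pi_x)(1-A_x)=\pi_x-\delta_x.
$$

Integrating Lemma 1 over $u$ therefore gives, whether or not prices are fixed,

$$
\int_M^\infty(\pi_x-\delta_x)\,dx\le M. \tag{6}
$$

With fixed prices, the clairvoyant collects more than $x$ exactly when the customer would buy from $m(x)$. Since $\pi_x-\delta_x\ge(1-G)\pi_x$,

$$
\mathcal R_{\rm clair}=\int_0^\infty\pi_x\,dx\le M+\int_M^\infty\pi_x\,dx\le M+\frac{M}{1-G}.
$$

Sharpness follows from Lemma 2. ∎

### 4.2. Personalized Revenue Bound

The clairvoyant can gain even when features carry no information. A seller who sees only the features cannot, so the bound for that seller should tend to one as $A\to1/2$. The next result has this property and allows prices and assortments to be chosen jointly.

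**Theorem 2** (Value of Personalization). *Under Assumption 1,*

$$
\mathcal R_{\rm pers}\le\frac{1+\eta}{2(1-A)}\,M,\qquad \eta=\min\Big\{\frac G4,\ G^{3/2},\ 1-G\Big\}.
$$

*No constant smaller than $\frac1{2(1-A)}$ is valid, even if $M$ is replaced by $\mathcal R_{\rm one}$.*

The supremum of the relative gain $\mathcal R_{\rm pers}/\mathcal R_{\rm one}-1$ thus lies between $G/(1-G)$ and $(G+\eta)/(1-G)$. The ratio of these bounds is at most $5/4$. It tends to one as $A\to1/2$ and as $A\to1$.

The proof compares each customer's personalized menu with a common offer whose marketwide purchase rate equals that customer's purchase probability. The shortfall at level $x$ is at most

$$
d_x(z)=\max_{0\le u\le1}\big[\min\{u,(1-u)O_x(z)\}-g_x(u)\big].
$$

**Lemma 3** (Shortfall Bound). *Under Assumption 1, for every $x\ge 0$,*

$$
\mathbb E\,d_x(Z)\le\frac{G+\eta}{1-G}(\pi_x-\delta_x).
$$

**Proof of Theorem 2.** Fix $z$, and let $b$ be its purchase probability under an optimal menu. By (4),

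$$
\max_m f_z(m)\le Mb+\int_M^\infty\min\{b,(1-b)O_x(z)\}\,dx.
$$

Lemma 1 with $u=b$ gives $M\ge Mb+\int_M^\infty g_x(b)\,dx$. Subtract, take expectations, and apply Lemma 3 and (6):

$$
\mathcal R_{\rm pers}-M\le\int_M^\infty\mathbb E\,d_x(Z)\,dx\le\frac{G+\eta}{1-G}\,M.
$$

The lower bound follows from Lemma 2. ∎

The bound with $\mathcal R_{\rm one}$ in place of $M$ extends to compact price intervals and continuous $\beta_j$. To see this, apply it on nested finite grids with dense union and use monotone convergence.

Taking $Z$ to be a latent customer type gives a guarantee for the classical mixed logit problem.

**Corollary 1** (Assortment Optimization). *Consider any mixture of multinomial logit models with fixed prices. Suppose the customer's type predicts purchase from each revenue-ordered assortment with AUC at most $A$. Then some revenue-ordered assortment earns at least $(1-G)/(1+G/4)$ times the optimal revenue.*

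### 4.3. Customized Pricing

With one product, every price ranks the customers in the same order. This yields a logarithmic bound and an exact constant.

**Theorem 3** (Sharp Pricing Bound). *With one product and $K\ge2$ prices, under Assumption 1,*

$$
\frac{\mathcal R_{\rm pers}}{\mathcal R_{\rm one}}\le K-(K-1)(2-2A)^{1/(K-1)}\le1+\ln\frac1{2(1-A)}.
$$

*Over unrestricted price effects $\beta$, the first bound is sharp for every $K$ and $A$. The second is its limit as $K\to\infty$.*

Index the prices so that $\beta(p_1)\ge\dots\ge\beta(p_K)$, and use the subscript $k$ for the menu with price $p_k$. Define

$$
X_k=q_k/\pi_k,\qquad \Gamma_k=\mathbb E[X_k\wedge X_k']=1-\delta_k/\pi_k\in[1-G,1].
$$

Here $X_k$ is the density of the buyers at price $p_k$ relative to the population. The next lemma shows that each change in the composition of buyers forces a proportional decrease in $\Gamma_k$.

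**Lemma 4** (Buyer Overlap). *For $k<K$, we have $\Gamma_{k+1}\le\Gamma_k\,\mathbb E[X_k\wedge X_{k+1}]$.*

**Proof of Theorem 3.** Since $p_kq_k\le\mathcal R_{\rm one}X_k$, Lemma 4 gives

$$
\frac{\mathcal R_{\rm pers}}{\mathcal R_{\rm one}}\le\mathbb E\max_kX_k\le1+\sum_{k<K}\mathbb E(X_{k+1}-X_k)_+\le K-\sum_{k<K}\frac{\Gamma_{k+1}}{\Gamma_k}.
$$

The last $K-1$ ratios have product $\Gamma_K/\Gamma_1\ge1-G$. The inequality of arithmetic and geometric means proves the first bound, and $e^s\ge1+s$ proves the second.

Sharpness is trivial for $G=0$. For $G>0$, put $\theta=(1-G)^{1/(K-1)}$ and define $c_i>0$ by $c_1+\dots+c_k=\theta^{1-k}$. Use $K$ customer types, encoded by indicator features. Give type $i$ mass proportional to $c_i\tau^{2i-2}$ and weight $v=\tau^{1-2i}$. Let the $k$th price have effect $e^{\beta}=\tau^{2k}$.

As $\tau\to0$, type $i$ contributes $(c_i+o(1))\tau^{2k-1}$ to $\pi_k$ if $i\le k$, and $O(\tau^{2k})$ otherwise. Set $p_k=1/\pi_k$, so that $\mathcal R_{\rm one}=1$. Charging $p_i$ to type $i$ earns, in the limit,

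$$
\sum_i c_i\theta^{i-1}=1+(K-1)(1-\theta).
$$

At price $p_k$, a nonbuyer has type 1 with probability tending to one, and a buyer has type 1 with probability tending to $\theta^{k-1}$. Type 1 has the lowest score, so $2A_k-1\to1-\theta^{k-1}\le G$. To satisfy Assumption 1 exactly, run the construction with a value slightly below $G$ and let that value increase to $G$. ∎

The upper bound uses Assumption 1 only for $k=K$. When demand decreases in price, a single AUC, measured at the highest price, is enough.

### 4.4. Interaction Effects and Capacity Limits

Two natural modifications remove the cap. In the *interaction model*, there is one product with prices $p_1<\dots<p_K$, and the probabilities $q_k(z)\in(0,1)$ are only required to be nonincreasing in $k$. In the *single-slot model*, (1) holds for $K$ products with fixed prices, but only one product can be displayed.

**Proposition 1.** *Let $K\ge2$, suppose Assumption 1 holds, and put $\rho=\mathcal R_{\rm pers}/\mathcal R_{\rm one}$.*

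a. *In both models, the supremum of $\rho$ is $\min\{K,1+KG\}$.*

b. *In the interaction model with $p_K/p_1\le h$,*

$$
\rho-1-\ln\rho\le G(1+\ln h).
$$

*If $G\to0$ and $G\ln h\to c>0$, the supremum of $\rho$ over all $K$ tends to the root above one of $\rho-1-\ln\rho=c$.*

In either model, any AUC above $1/2$ permits an arbitrarily large gain when the seller has enough options.

## 5. Numerical Illustration

Table 1 evaluates the bounds. Each entry is the supremum of the revenue ratio against the best common menu, or an interval containing it.

**Table 1.** Largest Revenue Ratio Compatible with a Given AUC

| Setting | $A=0.55$ | $0.60$ | $0.70$ | $0.78$ |
|---|---|---|---|---|
| One product, four prices | 1.10 | 1.22 | 1.47 | 1.72 |
| One product, any number of prices | 1.11 | 1.22 | 1.51 | 1.82 |
| Joint pricing and assortment | 1.11–1.14 | 1.25–1.31 | 1.67–1.83 | 2.27–2.59 |
| Clairvoyant assortment | 2.11 | 2.25 | 2.67 | 3.27 |
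| One product, four prices, interactions | 1.40 | 1.80 | 2.60 | 3.24 |

The last column is not a certificate for the airline studied by Chen et al. (2021). Their AUC pools four prices and comes from a fitted model that allows interactions, whereas Assumption 1 concerns the best possible score under each fixed menu. Our results suggest reporting AUC separately for each arm of a pricing experiment. They also show why interaction terms can matter for revenue even when they do little for AUC.

## 6. Extensions and Future Work

We have shown that the predictability of purchases limits the value of personalization under logit demand with additive price effects. The constants in Theorems 1 and 3 are exact. We have not determined the exact constant in Theorem 2, and we conjecture that $\eta$ can be replaced by zero.

Two other questions remain. The instances in the proof of Theorem 3 use nonlinear price effects, so a smaller constant may hold when utility is linear in price. It would also be useful to have finite-sample upper confidence bounds on $A_m$, which would turn our inequalities into certificates computable from transaction data.

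## Appendix. Proofs

**Proof of Lemma 1.** Let $t\ge M$. Take expectations in (3), split the integral at $M$, and use $\mathbb E f_Z(m(t))\le M$. This gives

$$
\int_M^\infty\mathbb E[W_tO_{x\vee t}]\,dx\le M(1-\pi_t).
$$

If $x\le t$, then $\pi_t\le\pi_x$ and the integrand equals $\pi_t=g_x(\pi_t)$. If $x>t$, put $\phi=W_t/W_x\in[0,1]$. Then $\mathbb E[\phi W_x]=1-\pi_t$, and the integrand is $\mathbb E[\phi q_x]\ge g_x(\pi_t)$ by (5). This proves the lemma for $u=\pi_t$. It also holds for $u=1$, since $g_x(1)=0$.

The set $\mathcal U=\{\pi_t:t\ge M\}\cup\{1\}$ is finite and contains zero. Each $g_x$ is convex on $[0,\pi_x]$ and on $[\pi_x,1]$, and $\pi_x\in\mathcal U$ for $x\ge M$. Hence $\int_M^\infty g_x(u)\,dx$ is convex between consecutive points of $\mathcal U$. The bound $M(1-u)$ is affine, so it holds on all of $[0,1]$. ∎

**Proof of Lemma 2.** First suppose $G>0$. Fix $n$, and put $\lambda_k=G^{n-k}$. Products $k=0,\dots,n$ have prices $\tau^{-k}$. Customer types $i=0,\dots,n$ are encoded by indicator features. Type $i\ge1$ has mass $G\lambda_i\tau^i$, and type 0 has the remaining mass. Set $\beta_k=0$ and

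$$
v_k(i)=\begin{cases}\tau^{-2(n+1-k)},&k\le i,\\ (1-G)\lambda_k\tau^k,&k>i.\end{cases}
$$

Let $\tau\to0$, and consider any assortment $S$ with cheapest product $k$.

If $k=0$, every type has total weight $(1+o(1))\tau^{-2(n+1)}$ and expected payment $1+o(1)$. Thus the revenue tends to one. Also $\delta_S/(1-\pi_S)\to0$ and $\pi_S\to1$, so $A_S\to1/2$.

If $k\ge1$, the types $i\ge k$ have total mass $(G\lambda_k+o(1))\tau^k$. They buy with probability tending to one and have expected payment $(1+o(1))\tau^{-k}$. All other types share the purchase probability $((1-G)\lambda_k+o(1))\tau^k$. Hence $\pi_S\sim\lambda_k\tau^k$ and $\delta_S\sim G\lambda_k\tau^k$, so $2A_S-1\to G$. The revenue tends to

$$
G\lambda_k+(1-G)\sum_{j\in S}\lambda_j\le G^{n-k+1}+(1-G^{n-k+1})=1.
$$

Therefore $\mathcal R_{\rm one}\to1$. Offering only product $i$ to type $i$ earns $1+G+\dots+G^n$ in the limit. Moreover,

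$$
\mathcal R_{\rm clair}=\int_0^\infty\pi_x\,dx\to1+\sum_{k=1}^n\lambda_k=1+\frac{1-G^n}{1-G}.
$$

Run the construction with a value slightly below $G$, so that Assumption 1 holds for small $\tau$. Let that value increase to $G$ and let $n\to\infty$, choosing $\tau$ small enough at each step. For $G=0$, use $n=1$, $\lambda_1=1$, and type 0 alone. ∎

**Proof of Lemma 3.** The claim is trivial for an empty menu. Otherwise, drop the subscript $x$, and put $w=1-\pi$ and $\ell=\mathbb E\,d(Z)$. Since $\min\{u,(1-u)O\}\le q$ and $g\ge0$, with $g(0)=0$, we have $0\le d\le q$. Therefore

$$
\ell\le\pi\le\frac{\pi-\delta}{1-G}. \tag{7}
$$

We next show that for every $z$ and every $c\ge W(z)$,

$$
d(z)\le\frac{\mathbb E[W'\vee c]-W(z)}{c}. \tag{8}
$$

The right side is nonnegative, and values $u\le\pi$ contribute at most zero to the maximum defining $d$. For $u>\pi$, let $\phi$ attain (5), and put $a=1-u=\mathbb E[\phi W]$. Then $g(u)=\mathbb E\phi-a$. Bounding a minimum by a convex combination with weight $W(z)/c$ gives

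$$
\begin{aligned}
\min\{u,(1-u)O(z)\}-g(u)&=\min\{1,a/W(z)\}-\mathbb E\phi\\
&\le1-\frac{W(z)}c+\frac{\mathbb E[\phi(W-c)]}{c}\\
&\le\frac{c-W(z)+\mathbb E(W-c)_+}{c}.
\end{aligned}
$$

This proves (8).

Let $F$ be the distribution function of $W$. For any $c>0$, apply (8) with $c\vee W(z)$ in place of $c$, lower the denominator to $c$, and average over $z$. Since $\mathbb E[W\vee W']=w+\delta$,

$$
c\ell\le\mathbb E[W\vee W'\vee c]-w=\delta+\int_0^cF(s)^2\,ds.
$$

We may assume that $\epsilon=\sqrt\ell$ is positive, and $\epsilon<1$ by (7). Choosing $c=\inf\{s:F(s)\ge\epsilon\}>0$ yields

$$
\delta\ge\int_0^\infty(\epsilon^2-F^2)_+\,ds.
$$

We also have $\delta=\int_0^\infty F(1-F)\,ds$ and $w=\int_0^\infty(1-F)\,ds$. For every $y\in[0,1]$,

$$
(\epsilon^2-y^2)_++\epsilon y(1-y)\ge\epsilon^2(1-y).
$$

This is immediate for $y\ge\epsilon$, and otherwise the difference is $(1+\epsilon)y(\epsilon-y)\ge0$. Substituting $y=F(s)$ and integrating gives

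$$
\frac{\epsilon^2}{1+\epsilon}\le\frac\delta w\le G. \tag{9}
$$

The first inequality in (9) rearranges to

$$
\ell\le\big(1+\epsilon(1-\epsilon)\big)\frac{\delta}{w-\delta}.
$$

Since $(1-\epsilon)^2\le1/(1+\epsilon)$, (9) also gives $\epsilon(1-\epsilon)\le\min\{1/4,\sqrt G\}$. Finally, $(\pi-\delta)(w-\delta)\ge\pi w-\delta>0$, so by (2),

$$
\frac\delta{w-\delta}\le\frac{\delta}{\pi w-\delta}(\pi-\delta)\le\frac G{1-G}(\pi-\delta).
$$

These three estimates prove the lemma with $\min\{G/4,G^{3/2}\}$ in place of $\eta$. Inequality (7) proves it with $1-G$ in place of $\eta$. ∎

**Proof of Lemma 4.** Both $X_k$ and $L=X_{k+1}/X_k$ are nondecreasing functions of $v(Z)$. For $L$, this holds because it is proportional to $(1+ve^{\beta(p_k)})/(1+ve^{\beta(p_{k+1})})$. Represent $v(Z)$ as a nonincreasing function of a uniform rank $s\in(0,1)$. Then $\Gamma_k=\int_0^12sX_k(s)\,ds$, and likewise for $k+1$.

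Let $\mu$ be the probability measure with density $X_k$, and let $\Lambda$ be its distribution function. The inverse $\Lambda^{-1}$ is convex and vanishes at zero. For $\theta=\Lambda(y)$, it follows that

$$
\int_0^y2sX_k(s)\,ds=2\theta\int_0^1\Lambda^{-1}(\theta u)\,du\le\theta^2\Gamma_k.
$$

Each set $\{L>r\}$ is an initial interval of ranks. Apply this inequality to each such set and integrate over $r$:

$$
\Gamma_{k+1}\le\Gamma_k\int_0^\infty\mu(L>r)^2\,dr=\Gamma_k\,\mathbb E_{\mu\otimes\mu}[L\wedge L']\le\Gamma_k\,\mathbb E_\mu[L\wedge1].
$$

The last step is Jensen's inequality, using $\mathbb E_\mu L=1$. The final expectation equals $\mathbb E[X_{k+1}\wedge X_k]$. ∎

**Proof of Proposition 1.** In both models, put $r_k=p_kq_k/\mathcal R_{\rm one}$. Then $\mathbb Er_k\le1$. Jensen's inequality and (2) give

$$
\mathbb E(r_k-1)_+\le\mathbb E(r_k-r_k')_+\le G. \tag{10}
$$

*Part a.* The upper bound follows from (10), because $\max_kr_k$ is at most both $\sum_kr_k$ and $1+\sum_k(r_k-1)_+$.

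For sharpness, use $K$ equally likely types, fix $\lambda\in[0,1)$, and set

$$
p_k=\tau^{-k},\qquad q_k(i)=\tau^k\big(1-\lambda+K\lambda\mathbf 1\{i=k\}\big).
$$

For small $\tau$, this is an instance of either model. It has $\rho=1+(K-1)\lambda$, and $2A_k-1\to\lambda(K-1)/K$ as $\tau\to0$. Let $\lambda$ increase to $\min\{1,KG/(K-1)\}$.

*Part b.* Define $\Phi(r)=\int_0^r(1-1/s)_+\,ds$. This function is convex and equals $r-1-\ln r$ for $r\ge1$. Put $r(p_1)=r_1$, and put $r(p)=r_kp/p_k$ for $p\in(p_{k-1},p_k]$. By (10), $\mathbb E(r(p)-1)_+\le G$ for every $p$.

Suppose a customer's maximum $r^*=\max_kr_k$ is attained at the price $p^*$. Monotonicity of demand gives $r(p)\ge r^*p/p^*$ for $p\le p^*$. Substituting $s=r^*p/p^*$ and using $\Phi(s)\le(s-1)_+$ at the lower endpoint, we obtain

$$
\Phi(r^*)\le(r_1-1)_++\int_{p_1}^{p_K}(r(p)-1)_+\frac{dp}p.
$$

Taking expectations and applying Jensen's inequality gives $\Phi(\rho)\le G(1+\ln h)$.

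For the converse, fix $a>1$ with $\Phi(a)<c$. Let $Z$ be uniform on $[0,\ln h]$. At price $e^t$, set $q=\tau e^{-t}Y_t$, where $Y_t=ae^{t-Z}$ if $Z-\ln a\le t\le Z$, and $Y_t=1$ otherwise. Demand is nonincreasing in price, and

$$
\mathbb E(Y_t-Y_t')_+\le\mathbb E(Y_t-1)\le\Phi(a)/\ln h.
$$

By (2), Assumption 1 holds for small $\tau$ and large $h$. Every common price earns at most $\tau(1+\Phi(a)/\ln h)$. The personalized price $e^Z$ earns $\tau a$, and rounding down to a sufficiently fine grid in $[1,h]$ loses arbitrarily little. The limit inferior of the supremum of $\rho$ is therefore at least $a$. Let $\Phi(a)$ increase to $c$. ∎
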